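# OLIO: Optimal Model Recovery at a Norm-free Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents OLIO (Optimal Localized Index Optimization), a graduated first-order method for generalized linear models with Gaussian covariates. For a sigmoid model of norm at most $R$, the guarantee for the AGGLIO method of Dey, Mukhoty and Kar gives accuracy $\varepsilon$ on noiseless labels after $O(Re^R\ln(R/\varepsilon))$ steps. OLIO needs $O(\ln(R/\varepsilon))$ steps at every noise level $\varsigma$. It uses
$$n\asymp d+\frac{Rd}{\ln\left(1+\frac{\varepsilon^2}{\varsigma^2}\cdot\frac{d}{d+R^2}\right)}$$
samples whenever $d\gtrsim\ln\ln(R/\varepsilon)$, and no estimator can do better by more than a universal constant. Matching bounds are also given for softplus and leaky softplus. For the direction of the model, the same linear rate holds for every monotone activation, including discontinuous and non-invertible ones.

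## 1 Introduction

A generalized linear model (GLM) with activation $\phi$ and gold model $w_*\in\mathbb R^d$ produces labels
$$y=\phi(x^\top w_*)+\xi, \tag{1}$$
where $\xi$ is noise of scale $\varsigma$. The squared loss for (1) is usually non-convex. If $\phi$ saturates, as the sigmoid $\sigma(z)=1/(1+e^{-z})$ does, the loss is also nearly flat on most of the space.

Dey, Mukhoty and Kar [1] address this with AGGLIO, which runs gradient descent on a sequence of tempered objectives. Their main theorem [1, Section 5.1] concerns noiseless labels, $\|w_*\|\le R$, and $n=\Omega(d\log d)$ Gaussian covariates. For the sigmoid it states
$$\|w_T-w_*\|^2\le e^{-\zeta T}\|w_0-w_*\|^2,\qquad \zeta=\frac{e^{-R}}{1+R}.$$
Their analysis of noise in (1) takes $R=1$ and bounded noise, and gives consistency only for small $\varsigma$.

Without noise, a large $R$ is easy to handle, since inverting $\phi$ leaves a linear system. With noise this fails, because inversion amplifies label errors by $e^{\Theta(R)}$. This paper shows that a rate independent of $R$ survives noise of any size, and determines how many samples that takes.

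**Key Idea.** OLIO graduates the resolution at which labels are read. It cuts the pre-activation axis into cells, assigns a bounded test to each cell, and weights each test by its reliability. One pass over the data yields a gradient and its exact population step length. The same pass checks the current guess of the norm. Each iteration then halves either the uncertainty in the direction or a search interval for the norm.

**Contributions.**

1. OLIO recovers $w_*$ to accuracy $\varepsilon$ in $O(\ln(2R/\varepsilon))$ iterations for all three activations analyzed in [1], at every noise level (Theorem 6). Thus $\zeta$ is replaced by a universal constant.
2. Its sample complexity is optimal jointly in $d,R,\varsigma,\varepsilon$, apart from a term $\ln\ln(R/\varepsilon)$ added to $d$ (Theorem 7). For the sigmoid with $n\gtrsim d$, the optimal error is of order
$$\varsigma\sqrt{1+R^2/d}\;\sqrt{e^{\Theta(Rd/n)}-1}$$
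as long as this is below a constant. An exponential dependence on the norm is therefore real, but it lies in the noise amplification and has exponent $Rd/n$.
3. For the direction, the linear rate holds for every monotone activation and for binned labels (Theorem 8).

## 2 Related Works

**Training GLMs.** GLMtron [2] learns monotone Lipschitz activations with polynomial dependence on the norm and the accuracy. Mei, Bai and Montanari [3] analyze the empirical landscape with constants that depend on the norm. Linear convergence from $O(d)$ noiseless samples is known for the ReLU [4], so the rectifier case below is the expected one and is included for completeness. Recent work treats adversarial noise [5, 6] and corrupted unit-norm models with non-monotone activations [7]. Those settings are harder in other respects, and the results do not give the sharp joint dependence on $R$ and $\varsigma$.

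**Sharp Dependence on the Norm.** The closest results concern logistic regression, where labels are binary [8, 9]. Chen and Mazumdar [10] prove the minimax rate $\sqrt{Rd/n}+\sqrt{R^3/n}$ for $n\gtrsim Rd$. They show that a plug-in estimate of the norm is biased, and correct it with a U-statistic. Their guarantees for gradient descent [11] are weaker than this rate.

For $n\gtrsim Rd$ our rate is $\varsigma$ times theirs. We also estimate the direction first and a debiased norm second, with a different correction. To my knowledge, the sharp bounds across all noise levels are new, in particular in the range $d\lesssim n\ll Rd$, as is attaining them in logarithmically many passes.

**Graduation and Localization.** Several ingredients are borrowed. The stage-wise scheme follows [1, 12], and the initialization is Brillinger's linear estimator [13]. Shrinking a bandwidth while refining an average-derivative estimate is due to Hristache, Juditsky and Spokoiny [14]. Building estimators from robust two-point tests goes back to Le Cam and Birgé [15], and the clipped test to Huber [16]. Spherical descent with geometrically decaying steps is studied in general in [17], and near-optimal descent for quantized labels in [18].

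## 3 Problem Setting

Throughout, $d\ge2$, the pairs $(x_i,y_i)$ are i.i.d., and $x_i\sim\mathcal N(0,I_d)$. Write $w_*=\rho_*u_*$ with $\|u_*\|=1$ and $\rho_*\le R$. The learner knows $\phi,\varsigma,R$, but not $\rho_*$. The letters $c,C$ denote positive universal constants, $Z$ is a standard normal variable, and $\gamma$ is its density.

In (1), $\phi$ is nondecreasing and $\xi$ is independent of $x$. The noise is either $\mathcal N(0,\varsigma^2)$ or, as in [1], centered and supported on $[-\varsigma,\varsigma]$. A *rectifier* is a nondecreasing $2$-Lipschitz activation with slope at least $1/2$ on $[0,\infty)$. Softplus, leaky softplus and ReLU are rectifiers.

**Definition 1 (Monotone Channel).** Let $y$ have law $\mathcal P_{x^\top w_*}$ given $x$. The family $(\mathcal P_z)$ is a *monotone channel* if for all $a<b$ we are given a test $\Psi_{a,b}(y)\in[-1,1]$ and a number $h(a,b)\in[0,1]$ such that:

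1. $m(z)=\mathbb E_{\mathcal P_z}\Psi_{a,b}$ is nondecreasing, with $m(a)\le-h(a,b)$ and $m(b)\ge h(a,b)$.
2. $h$ is monotone under inclusion of intervals, and $h(a,b')\le h(a,b)+h(b,b')$ for $a<b<b'$.

Model (1) is such a channel. Let $\psi(t)$ be $t/2$ clipped to $[-1,1]$, and take
$$\Psi_{a,b}(y)=\psi\Big(\frac{y-(\phi(a)+\phi(b))/2}{\varsigma}\Big),\qquad h(a,b)=\frac18\min\Big\{1,\frac{\phi(b)-\phi(a)}{\varsigma}\Big\}. \tag{2}$$
Indeed, $t\mapsto\mathbb E\psi(t+\xi/\varsigma)$ is nondecreasing and vanishes at $0$. Since $\mathbb P(|\xi|\le\varsigma)\ge1/2$, its magnitude is at least $|t|/4$ for $|t|\le1$. For $\varsigma=0$, all formulas are read as limits.

Any known stochastically increasing family also qualifies, with centered threshold tests and $h$ equal to a quarter of the Kolmogorov distance. This covers binned labels, and pre-activation noise with a known law.

**Definition 2 (Information at Resolution $r$).** For $0<r\le\rho_*$, let
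$$I(r)=\frac r{\rho_*}\sum_{j:\,[jr,(j+1)r]\subset[-\rho_*,\rho_*]}h\big(jr,(j+1)r\big)^2,\qquad \bar I(r)=\frac r{\rho_*}\sum_{j\in\mathbb Z}e^{-|j|r/\rho_*}h\big(jr,(j+1)r\big)^2.$$

Upper bounds will use $I$, and lower bounds will use $\bar I$.

**Lemma 3.** For the channel (2), the following hold.

(a) For a rectifier, $I(r)\asymp\bar I(r)\asymp\min\{1,r^2/\varsigma^2\}$.

(b) For the sigmoid and $r\le1\le R$,
$$I(r)\ge c\min\Big\{1,\frac{\ln(1+r^2/\varsigma^2)}R\Big\},\qquad \bar I(r)\le C\min\Big\{1,\frac{\ln(1+r^2/\varsigma^2)}{\rho_*}\Big\}.$$

(c) If $\phi(z)-\phi(-z)$ is concave on $[0,\infty)$, then $\bar I(r)\le CI(r)$.

Proofs omitted from the main text are in the appendices.

## 4 OLIO: Method Description

The state consists of a unit vector $u$, a guess $\rho$ of the norm, and a resolution $s\in\{1/2,1/4,\dots\}$. For integers $-2/s\le j<2/s$, let $\Psi_j$ and $h_j$ belong to the cell $[\rho js,\rho(j+1)s]$. Put $e_j=1$ for $j\ge0$ and $e_j=-1$ otherwise, and let
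$$p=p(\rho,s)=s\sum_jh_j^2.$$

Let $\kappa$ be the even function equal to $1$ on $[0,2]$, to $\cos^2(\pi(t-2)/2)$ on $[2,3]$, and to $0$ beyond. Then $\nu=-\kappa'\mathbf 1_{[2,3]}$ is a Lipschitz probability density. With $g_i=x_i^\top u$, $t_j(g)=g/s-j-\frac12$ and $t_{ij}=t_j(g_i)$, define
$$G=\frac1n\sum_{i,j}\frac{h_j\,\kappa(t_{ij})\,\Psi_j(y_i)}{\gamma(g_i)}(x_i-g_iu),\qquad A_\pm=\pm\frac1n\sum_{i,j}\frac{e_jh_j\,\nu(\pm e_jt_{ij})\,\Psi_j(y_i)}{\gamma(g_i)},$$
$$A=A_++A_-,\qquad \hat p=\frac1n\sum_{i,j}\frac{h_j^2\,\nu(t_{ij})}{\gamma(g_i)}.$$

Each sample meets at most seven cells, so these cost $O(nd)$ operations. If we write $G=\frac1n\sum_iF(g_i,y_i)(x_i-g_iu)$, then $-G$ is the spherical gradient of the graduated objective $-\frac1n\sum_i\int_0^{x_i^\top u}F(g,y_i)\,dg$. Bars denote expectations at a fixed $u$. Note that $\mathbb E\hat p=p$.

**Lemma 4 (Population Structure).** Suppose $\|u-u_*\|\le s/2$, and let $\alpha=w_*^\top u$.

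(a) $s\bar G=\bar A\,(w_*/\alpha-u)$, and $\|w_*/\alpha-u\|\le0.52s$.

(b) If $\rho\le\rho_*(1+s/8)$, then $\bar A_++\bar A\ge p$.

(c) If $\rho\ge\rho_*(1-s/8)$, then $\bar A_-+\bar A\ge p$.

**Lemma 5 (Uniform Deviation).** Fix $\rho$, $s$ and $D\ge d$. With probability at least $1-e^{-D}$, for all unit $u$ with $\|u-u_*\|\le s/2$, each of $G,A_+,A_-,\hat p$ is within $C(\sqrt{pD/n}+D/n)$ of its expectation.

By Lemma 4(a), the step $sG/A$ points at the gold model even if $\rho$ is wrong. It is accurate as long as $A$ is not too small. When $A$ is small, parts (b) and (c) reveal which way to move $\rho$.

**Algorithm 1 (OLIO, direction phase).** The inputs are the data, $R$ and $D\ge d$. Put $p_0=KD/n$ for a large universal constant $K$.

1. For $l=0,1,\dots$, compute $v_l=\frac1n\sum_i\Psi_{-R2^{-l},R2^{-l}}(y_i)x_i$. At the first $l$ with $\|v_l\|^2\ge p_0$, set $u=v_l/\|v_l\|$.
2. Set $s=1/2$ and $[\rho_{\rm lo},\rho_{\rm hi}]=[0,R]$.
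3. Repeat, with $\rho=(\rho_{\rm lo}+\rho_{\rm hi})/2$:
   - If $\hat p<p_0$ or $A_++A<\hat p/2$, set $\rho_{\rm hi}=\rho$.
   - Otherwise, if $A_-+A<\hat p/2$, set $\rho_{\rm lo}=\rho$.
   - Otherwise, replace $u$ by the normalization of $u+sG/\max\{A,\|G\|\}$, and halve $s$.

Each round of step 1 or step 3 is one iteration, and all iterations use the same data. Let $u_t$ be the vector held after $t$ iterations. Until step 1 ends, it is an arbitrary unit vector.

**Recovering the norm.** The full method runs Algorithm 1 on a third of the data. It estimates the norm from the scalar pairs $(x_i^\top u,y_i)$ in the remainder. For the sigmoid, the error left in $u$ blurs the activation and biases this estimate. In the tail of the sigmoid, however, the norm controls the slope of $\ln\mathbb E[1-y\mid x^\top u]$, while the blur mainly moves its intercept. Two windows in the tail therefore separate the two effects. Appendix C specifies this phase.

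## 5 Theoretical Guarantees

Evaluations of $\phi$, of $\sigma^{-1}$, and of the scalar integral $\mathbb E\sigma(z+\beta Z)$ are counted at unit cost.

### 5.1 Recovering the Gold Model

**Theorem 6 (Main Theorem).** Let $R\ge1$, $\|w_*\|\le R$, $\varsigma\ge0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For a universal constant $C_0$, put
$$T=\lceil C_0\ln(2R/\varepsilon)\rceil,\qquad \lambda=\ln(20/\delta),\qquad D=d+\lambda+2\ln T.$$
Suppose that $\phi$ is a rectifier and $n\ge CD(1+\varsigma^2/\varepsilon^2)$, or that $\phi=\sigma$ and
$$n\ge CD\Big(1+\frac R{\ln(1+\Lambda^2)}\Big),\qquad \Lambda=\frac\varepsilon\varsigma\min\Big\{1,\frac{\sqrt{D/\lambda}}R\Big\}. \tag{3}$$
Then with probability at least $1-\delta$, OLIO returns $\hat w$ with $\|\hat w-w_*\|\le\varepsilon$ after at most $T$ iterations, each of cost $O(nd)$.

For $\varsigma=0$, this gives error $O(Re^{-cT})$ from $O(d+\ln(T/\delta))$ samples. Unlike the theorem in [1], the statement is for a given horizon $T$, which may be exponentially large in $n$.

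**Theorem 7 (Optimality).** Let $\xi\sim\mathcal N(0,\varsigma^2)$, $R\ge1$ and $\varepsilon\in(0,1]$. Put $n_*=d(1+\varsigma^2/\varepsilon^2)$ for a rectifier, and
$$n_*=d+\frac{Rd}{\ln\big(1+(\varepsilon/\varsigma)^2\min\{1,d/R^2\}\big)}$$
for the sigmoid. If $n\le cn_*$, then for every estimator $\hat w$ there is a model with $\|w_*\|\le R$ such that $\mathbb P(\|\hat w-w_*\|\ge c\varepsilon)\ge1/3$.

Rescaling $\varepsilon$ by a constant changes $n_*$ by at most a constant factor. The two theorems therefore match for constant $\delta$ whenever $d\gtrsim\ln T$.

### 5.2 Arbitrary Monotone Activations

The norm need not be identifiable in general, as $\phi=\operatorname{sign}$ shows. The next result concerns the direction, and is the main step towards Theorem 6.

**Theorem 8.** Consider any monotone channel. Let $0<r\le\rho_*\le R$ and $N=\lceil\log_2(8R/r)\rceil$. If $n\ge CD/I(r)$, then with probability at least $1-2N^2e^{-D}$, Algorithm 1 satisfies
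$$\rho_*\|u_t-u_*\|\le\max\{5r,\;80R\,2^{-t/3}\}\qquad\text{for all }t\ge0.$$

The algorithm is not told $r$.

*Proof.* Choose $K$ large and then $C$ large, so that $I(r)/p_0$ exceeds any constant needed below. We use the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ several times.

**Step 1: Initialization.** By rotational symmetry, $\mathbb Ev_l=\chi_lu_*$, where
$$\chi_l=\mathbb E\big[(m(\rho_*Z)-m(-\rho_*Z))\,Z\,\mathbf 1_{Z>0}\big]\ge0$$
and $m$ is the mean of the test used. The summands of $v_l$ are sub-Gaussian. A net of the sphere gives $\|v_l-\mathbb Ev_l\|\le C\sqrt{D/n}\le\sqrt{p_0}/8$ for all $l<N$, except with probability $Ne^{-D}$.

Some $l<N$ has $\rho_*\le R2^{-l}<2\rho_*$. For this $l$, the event $Z\ge2$ gives
$$\chi_l\ge2\gamma(2)h(-\rho_*,\rho_*)\ge2\gamma(2)\sqrt{I(r)/2}\ge2\sqrt{p_0}.$$
So step 1 ends within $N$ iterations. At whichever $l$ it ends, $\|u-u_*\|\le1/4$.

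**Step 2: Comparing resolutions.** Suppose $\rho\in[\rho_*/2,2\rho_*]$ and $s\ge2r/\rho_*$. Each cell in $I(r)$ lies in $[-2\rho,2\rho]$ and is covered by at most two adjacent cells of length $\rho s\ge r$. Each of the latter meets at most $\rho s/r+2\le6\rho_*s/r$ of the former. Definition 1 gives
$$p(\rho,s)\ge I(r)/12\ge2p_0. \tag{4}$$

**Step 3: The good event.** Let $\rho_1,\rho_2,\dots$ be the midpoints of an exact bisection of $[0,R]$ towards $\rho_*$, stopped if it hits $\rho_*$. They are deterministic, and satisfy $\rho_l\ge\rho_*/2$ and $|\rho_l-\rho_*|\le R2^{-l}$.

Apply Lemma 5 to the pairs $(\rho_l,s)$ with $l\le N$ and $s\ge2r/\rho_*$. There are at most $N^2$ of them. Except with probability $N^2e^{-D}$, every deviation is at most $\max\{p,p_0\}/200$. On this event, $p\ge2p_0$ implies $\hat p\ge p_0$. Also, $\hat p\ge p_0$ implies that every deviation is at most $\hat p/100$.

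**Step 4: The invariant.** We claim that while $s\ge2r/\rho_*$, we have $\|u-u_*\|\le s/2$ and $\rho=\rho_l$ for some $l\le N$. This holds at the start.

If $\rho\le\rho_*(1+s/8)$, then (4) and Lemma 4(b) give $\hat p\ge p_0$ and $A_++A\ge0.96\hat p$. So the first branch is taken only if $\rho>\rho_*(1+s/8)$. Likewise, by Lemma 4(c), the second is taken only if $\rho<\rho_*(1-s/8)$. Both are correct bisection moves, and a move at $\rho_l$ requires
$$R2^{-l}>\rho_*s/8. \tag{5}$$
Since $\rho_*s/8\ge r/4$, the next index is at most $N$.

In the third branch, adding the two inequalities gives $3A\ge\hat p$. By Lemma 4(a),
$$\Big\|\frac{sG}A-\Big(\frac{w_*}\alpha-u\Big)\Big\|\le\frac{s\|G-\bar G\|+0.52s|A-\bar A|}{A}\le0.07s.$$
In particular $\|G\|<A$, so the step taken is $sG/A$. As $\|w_*/\alpha\|\ge1$, the new error is at most $0.14s\le s/4$. The invariant therefore holds after $s$ is halved.

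**Step 5: Counting iterations.** Fix $r'\in[r,\rho_*]$ and put $N'=\lceil\log_2(8R/r')\rceil$. Before $s$ falls below $2r'/\rho_*$, there are at most $N'$ initialization rounds, at most $N'$ gradient steps and, by (5), at most $N'$ bisection moves. At that moment the error is at most $r'/\rho_*$.

Whatever the data, each later gradient step moves $u$ by at most the current $s$, and then halves $s$. These moves total at most $4r'/\rho_*$. Hence $\rho_*\|u_t-u_*\|\le5r'$ for all $t\ge3N'$.

Now take $r'=\max\{r,16R2^{-t/3}\}$, for which $3N'\le t$. If $r'>\rho_*$, the claimed bound is trivial. ∎

**Theorem 9.** Let $\phi$ be nondecreasing and $\xi\sim\mathcal N(0,\varsigma^2)$. Fix $w_0$ of norm $\rho_*$ and $0<r\le\rho_*/16$. If $n\bar I(r)\le cd$, then for every unit-vector estimator $\hat u$ there is a model $w$ with $\|w-w_0\|\le4r$ such that
$$\mathbb P_w\Big(\rho_*\big\|\hat u-w/\|w\|\big\|\ge cr\Big)\ge\frac12.$$

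By Lemma 3(c), Theorem 8 with $D\asymp d$ is thus optimal up to constants for tanh, erf, arctan, hard tanh and sign as well.

## 6 Conclusion and Future Work

For the activations analyzed in [1], graduation can reach the optimal statistical error at a linear rate that depends on neither the norm nor the noise. The guarantee is for a new method, so it does not sharpen the analysis of AGGLIO's own iterates. No experiments are reported here.

Open directions include **1)** non-Gaussian covariates, **2)** unknown $\varsigma$, **3)** non-monotone activations such as SiLU, and **4)** activations whose information lies far in the tails, so that $I\ll\bar I$. In the last case, statistical query lower bounds for noisy biased halfspaces [19] suggest a computational obstruction.

## A Calculation of the Information and Proof of Lemma 3

Let $\delta_j=\phi((j+1)r)-\phi(jr)$. The nonnegative cells in $I(r)$ cover $[0,\rho_*/2]$, and the weights in $\bar I(r)$ sum to at most $C$.

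(a) We have $\delta_j\le2r$ for all $j$, and $\delta_j\ge r/2$ for $j\ge0$.

(b) Since $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$ and $r\le1$, we have $\delta_j\asymp re^{-|z|}$ for every $z$ in cell $j$. Put $f(z)=\min\{1,(r/\varsigma)^2e^{-2z}\}$. As $f$ is nonincreasing,
$$I(r)\ge\frac c{\rho_*}\int_0^{\rho_*/2}f\ge\frac cR\int_0^{R/2}f,\qquad \bar I(r)\le\frac C{\rho_*}\int_0^\infty f.$$
Finally, $\int_0^bf\asymp\min\{b,\ln(1+r^2/\varsigma^2)\}$ for $b\ge1/2$.

(c) By concavity, $H_j=\min\{1,(\delta_j+\delta_{-j-1})/\varsigma\}$ is nonincreasing in $j\ge0$. The sum of $h^2$ over cells $j$ and $-j-1$ is of order $H_j^2$. Split the indices $j\ge0$ into blocks of length $\lfloor\rho_*/r\rfloor\ge\rho_*/(2r)$. Block $l$ contributes at most $Ce^{-l/2}I(r)$ to $\bar I(r)$. ∎

## B Analysis of One Iteration

### B.1 Proof of Lemma 4

Write $w_*=\alpha u+\beta v$, with $\beta\ge0$ and $v\perp u$ a unit vector. Then $\alpha\ge\rho_*(1-s^2/8)$ and $\beta\le\rho_*s/2$, so $\beta/\alpha\le0.52s$.

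Let $m_j$ be the mean function of $\Psi_j$, and define
$$M_j(g)=\mathbb E\,m_j(\alpha g+\beta Z),\qquad M_j^\pm=\int\nu(t)\,M_j\big(s(j+\tfrac12\pm t)\big)\,dt,\qquad V_j=M_j^+-M_j^-.$$
The function $M_j$ is nondecreasing, so $V_j\ge0$. The factor $1/\gamma$ cancels the density of $g_i$, giving
$$\bar A_+=s\sum_{j\ge0}h_jM_j^+-s\sum_{j<0}h_jM_j^-,\qquad \bar A_-=s\sum_{j<0}h_jM_j^+-s\sum_{j\ge0}h_jM_j^-,\qquad \bar A=s\sum_jh_jV_j.$$

**Part (a).** If $\beta=0$, both sides vanish. Otherwise $M_j$ is smooth, and differentiating the Gaussian density shows
$$\mathbb E[\Psi_j(y)(x-gu)\mid x^\top u=g]=\mathbb E[Zm_j(\alpha g+\beta Z)]\,v=\frac\beta\alpha M_j'(g)\,v.$$
Integration by parts gives $\int\kappa(t_j(g))M_j'(g)\,dg=V_j$. Hence $s\bar G=\bar A(\beta/\alpha)v$, which is the claim.

**Parts (b) and (c).** First let $\beta>0$, and put $W=m_j(\alpha g+\beta Z)-m_j(\alpha g)$. Then $WZ\ge0$. Given the sign of $Z$, the variable $|W|$ is nondecreasing in $|Z|$. Chebyshev's association inequality gives $\mathbb E[WZ]\ge\sqrt{2/\pi}\,\mathbb E|W|$, and so
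$$|M_j(g)-m_j(\alpha g)|\le\sqrt{\pi/2}\,(\beta/\alpha)M_j'(g)\le sM_j'(g).$$

Suppose $\alpha(j+\frac32)\ge\rho(j+1)$. For $t_j(g)\in[1,2]$ we then have $m_j(\alpha g)\ge h_j$, so $M_j^+\ge M_j(g)\ge h_j-sM_j'(g)$. Average over this range of $g$. It has length $s$, and $M_j$ increases across it by at most $V_j$. Together with the mirror argument, this proves
$$\alpha(j+\tfrac32)\ge\rho(j+1)\ \Rightarrow\ M_j^++V_j\ge h_j,\qquad \alpha(j-\tfrac12)\le\rho j\ \Rightarrow\ -M_j^-+V_j\ge h_j.$$
For $\beta=0$, both implications follow directly from monotonicity.

For (b), it therefore suffices that $\alpha(i+\frac12)\ge\rho i$ for $1\le i\le2/s$. This holds because
$$\alpha(1+s/4)\ge\rho_*(1-s^2/8)(1+s/4)\ge\rho_*(1+s/8)\ge\rho.$$
For (c), it suffices that $\alpha(i-\frac12)\le\rho i$ for $0\le i<2/s$. This holds because $\rho\ge\alpha(1-s/4)$. ∎

### B.2 Proof of Lemma 5

Let $H(g)=\sum_jh_j\mathbf 1\{|t_j(g)|\le3\}$. Then $H\le7$, $H$ vanishes outside $[-4,4]$, and $\mathbb EH(Z)^2\le Cp$. The scalar factor $F(g,y)$ in each of the four statistics is Lipschitz in $g$, with
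$$|F|\le CH(g),\qquad |\partial_gF|\le CH(g)/s\quad\text{a.e.}$$

Given $x^\top u\in[-4,4]$, the variable $x^\top a$ is Gaussian, with mean at most $4\|a\|$ in magnitude and variance at most $\|a\|^2$. So for every unit $u$ and integer $q\ge2$,
$$\mathbb E\big[H(x^\top u)^q\,|x^\top a|^q\,|x^\top b|^q\big]\le q!\,p\,(C\|a\|\|b\|)^q. \tag{6}$$
The same holds with one or both linear factors omitted.

Put $f_{u,v}=F(x^\top u,y)\,x^\top v$ for $\|v\|\le1$. Projection does not increase norms, so $\|G-\bar G\|$ is at most the supremum over $v$ of the centered empirical mean of $f_{u,v}$. Give the pairs $(u,v)$ the metric $\varrho=\|u-u'\|/s+\|v-v'\|$. Integrating along the great circle from $u$ to $u'$, and using (6) with Minkowski's inequality, gives
$$\mathbb E|f_{u,v}-f_{u',v'}|^q\le q!\,p\,(C\varrho)^q.$$
By the moment form of Bernstein's inequality [20, Theorem 2.10], the centered empirical mean of this increment exceeds $C\varrho(\sqrt{pz/n}+z/n)$ in magnitude with probability at most $2e^{-z}$.

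The index set has diameter at most $3$, and has $2^{-l}$-nets of size at most $(C2^l)^{2d}$. Link each point of the $l$-th net to a nearest point of the previous net, and link the first net to $(u_*,0)$, where $f=0$. Take $z=C(l+1)D$ at level $l$. The failure probabilities sum to at most $e^{-D}/4$. Since $\sum_l2^{-l}(l+1)<\infty$ and the process is continuous, summing along chains proves the bound for $G$.

For the three scalar statistics, omit $x^\top v$ and also apply Bernstein's inequality at the base point $u_*$. ∎

## C Recovering the Norm: a Proof of Theorem 6

Split the data into three equal batches, and rename the batch size $n$. Let $\eta$ be a small universal constant. The constants in Theorem 6 are chosen after $\eta$. The constants written $c,C$ below do not depend on it.

In each case we choose $r\le\eta\varepsilon$ with $\ln(R/r)=O(\ln(2R/\varepsilon))$. We run Algorithm 1 on the first batch for $3\lceil\log_2(16R/r)\rceil$ iterations. Lemma 3 and Theorem 8 will give
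$$\rho_*\|u-u_*\|\le5r$$
except with probability $\delta/10$. If $\rho_*<r$, this holds for any unit $u$.

Condition on such a $u$. Put $\alpha=w_*^\top u$, $\alpha_+=\max\{\alpha,0\}$ and $\beta=\|w_*-\alpha u\|$. Then
$$\beta\le\|w_*-\alpha_+u\|\le5r.$$
It suffices to find $\hat\rho$ within $C\eta\varepsilon$ of $\alpha$ or of $\alpha_+$, and to return $\hat w=\hat\rho u$. A fresh sample has the form $y=\phi(\alpha g+\beta Z)+\xi$, where $g=x^\top u$, $Z$ and $\xi$ are independent.

### C.1 Window Averages

Let $\ell\le1$ and $n\ell\ge C\lambda$. Fix a window in $[0,3]$ of length at least $\ell/10$. With probability at least $1-3e^{-\lambda}$, it contains at least $cn\ell$ of the $g_i$, and the average of $y_i-\mathbb E[y_i\mid g_i]$ over it has magnitude at most
$$\mathcal E=C(\varsigma+r)\sqrt{\lambda/(n\ell)}. \tag{7}$$
The first claim is a Chernoff bound. The second holds because, given $g_i$, Gaussian concentration makes $y_i$ sub-Gaussian with variance proxy $\varsigma^2+4\beta^2$.

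For the second batch and the window $[\ell,2\ell]$, let $\Phi(\rho)$ be the average of $y_i-\phi(\rho g_i)$. The *pilot estimate* $\tilde\rho$ minimizes $|\Phi|$ on $[0,R]$. Suppose $\phi$ has slope at least $\mu$ on $[0,2\ell R]$, and put
$$b_0=\sup_{g\in[\ell,2\ell]}|\mathbb E\phi(\alpha g+\beta Z)-\phi(\alpha g)|.$$
Then
$$|\tilde\rho-\alpha_+|\le\frac{2(\mathcal E+b_0)}{\mu\ell}. \tag{8}$$

To see this, note that $|\Phi(\alpha)|\le\mathcal E+b_0$. The function $\Phi$ is continuous and nonincreasing, with slope at most $-\mu\ell$ on $[0,R]$. If $\alpha\ge0$, use $|\Phi(\tilde\rho)|\le|\Phi(\alpha)|$. If $\alpha<0$, then either $\tilde\rho=0$, or $\Phi(\tilde\rho)\ge0$ and $\mu\ell\tilde\rho\le\Phi(0)\le\Phi(\alpha)$.

Bisection finds $\tilde\rho$ to within $\eta\varepsilon$ in $O(\ln(2R/\varepsilon))$ iterations. This extra error is absorbed in the bounds below.

### C.2 Rectifiers

Take $r=\eta\varepsilon$, $\ell=1$ and $\mu=1/2$. Theorem 8 applies by Lemma 3(a). We have $b_0\le2\beta$ and $\mathcal E\le C\eta\varepsilon$, so by (8) we may take $\hat\rho=\tilde\rho$.

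### C.3 Sigmoid Activation

Put $\varepsilon_1=\varepsilon\min\{1,\sqrt{D/\lambda}/R\}\ge\varepsilon/R$, so that $\Lambda=\varepsilon_1/\varsigma$. Noiseless labels satisfy the bounded noise assumption with $\varsigma=\varepsilon_1e^{-R}$. This changes (3) by at most a factor of $2$, so we may assume $\varsigma>0$. Define
$$L=\max\{10,\tfrac1{20}\ln\Lambda\},\qquad \ell=\min\{1,L/R\}.$$
Then $1/\ell\le R$ and $L\ge c\ln(1+\Lambda^2)\max\{1,\Lambda^{-2}\}$. With a large enough constant in (3),
$$e^{10L}\le C\max\{1,\sqrt\Lambda\},\qquad n\ell\ge\eta^{-2}D\max\{1,\Lambda^{-2}\}. \tag{9}$$

Both cases below have $r\ge c\eta^2\varepsilon/R^2$ and $r/\varsigma\ge c\eta\min\{\Lambda,\sqrt\Lambda\}$. The latter gives $\ln(1+r^2/\varsigma^2)\ge c\eta^2\ln(1+\Lambda^2)$. So Theorem 8 applies, by (3) and Lemma 3(b).

**Case 1: $\Lambda>(R/\eta)^2$.** Take $r=\eta\varepsilon_1/R$. Let $\hat\rho$ be the median of $\sigma^{-1}(y_i)/g_i$ over the window $[\ell,2\ell]$ in the second batch. Here $\sigma^{-1}$ is extended by $\pm\infty$ outside $(0,1)$.

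In this window $|\alpha g_i|\le2L$. With probability at least $7/9$, a sample has $|\beta Z_i|\le15r$ and $|\xi_i|\le3\varsigma$. By (9), $\varsigma e^{2L}\le C\eta\varepsilon/R$. Since $\sigma'\ge e^{-2L-2}/4$ on $[-2L-2,2L+2]$, such a sample satisfies
$$|\sigma^{-1}(y_i)/g_i-\alpha|\le R\,(15r+12e^{2L+2}\varsigma)\le C\eta\varepsilon.$$
By Hoeffding's inequality these samples form a strict majority, except with probability $e^{-\lambda}$. The median then obeys the same bound.

**Case 2: $\Lambda\le(R/\eta)^2$.** Take $r=\eta\varepsilon_1e^{-10L}$. By (9), $\varsigma e^{10L}\min\{1,\Lambda\}\le C\varepsilon_1$. So (7) and (9) give
$$e^{10L}\mathcal E\le C\eta\varepsilon_1\sqrt{\lambda/D}\le C\eta\varepsilon/R. \tag{10}$$

The function $z\mapsto\mathbb E\sigma(z+\beta Z)-\sigma(z)$ vanishes at $0$. Its derivative has magnitude at most $\beta^2\sup|\sigma'''|/2$, so $b_0\le\beta^2|\alpha|\ell$. Apply (8) with $\mu=e^{-2L}/4$ and $|\alpha|\le\alpha_++5r$ to get
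$$|\tilde\rho-\alpha_+|\le C\eta\varepsilon\,(1+\alpha_+/L).$$
If $\tilde\rho\le2L$, then $\alpha_+\le3L$ and we take $\hat\rho=\tilde\rho$. Otherwise $\alpha\in[\tilde\rho/2,2\tilde\rho]$, and we use the third batch to remove the bias.

**Removing the bias.** Put $\ell'=2L/\tilde\rho\in[\ell,1]$. For $k=1,2$, let $S_k$ index the samples with $g_i/\ell'\in[k,k+0.1]$. For $\theta$ in the box $\Theta=[L,4L]\times[0,\frac12]$, define
$$Y_k=\frac1{|S_k|}\sum_{i\in S_k}(1-y_i),\qquad Q_k(\theta)=\frac1{|S_k|}\sum_{i\in S_k}\mathbb E_Z\,\sigma\big(-\theta_1g_i/\ell'+\sqrt{2\theta_2}\,Z\big).$$
The true parameter $\theta^*=(\alpha\ell',\beta^2/2)$ lies in $\Theta$. For $z\ge L$ and $0\le b\le1$,
$$\mathbb E\sigma(-z+bZ)\ge e^{-z}/4,\qquad \mathbb E\sigma(-z+bZ)^2\le e^{2-2z}\le0.002\;\mathbb E\sigma(-z+bZ). \tag{11}$$
Hence $Q_k(\theta^*)\ge e^{-8.4L}/4\ge e^{-10L}$. By (7) and (10), $Y_k>0$ and
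$$|\ln Y_k-\ln Q_k(\theta^*)|\le C\eta\varepsilon/R.$$

Differentiating in $\theta_2$ replaces $\sigma$ by $\sigma''$, by the heat equation. Also $|\sigma'-\sigma|\le\sigma^2$ and $|\sigma''-\sigma|\le3\sigma^2$. So (11) gives, throughout $\Theta$,
$$|\partial_1\ln Q_k+k|\le0.11,\qquad |\partial_2\ln Q_k-1|\le0.01.$$
Thus the Jacobian of $\ln Q=(\ln Q_1,\ln Q_2)$ is within $1/6$, in the $\ell_\infty$ operator norm, of
$$J=\begin{pmatrix}-1&1\\-2&1\end{pmatrix},\qquad\text{where }\|J^{-1}\|_\infty=3.$$

Starting anywhere in $\Theta$, iterate $\theta^+=\Pi_\Theta\big(\theta+J^{-1}(\ln Y-\ln Q(\theta))\big)$, where $\Pi_\Theta$ clips each coordinate. Integrating the Jacobian along the segment from $\theta^*$ to $\theta$ gives
$$\|\theta^+-\theta^*\|_\infty\le\tfrac12\|\theta-\theta^*\|_\infty+C\eta\varepsilon/R.$$
The box has $\ell_\infty$ diameter $3L\le2R$. After $O(\ln(2R/\varepsilon))$ iterations, $\hat\rho=\theta_1/\ell'$ is within $C\eta\varepsilon$ of $\alpha$.

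Every case uses at most three windows, and the total failure probability is at most $\delta/10+9e^{-\lambda}<\delta$. ∎

## D Lower Bounds

### D.1 Proof of Theorem 9

Write $\rho=\rho_*$ and $k=d-1$. Draw $w=w_0+\Delta$, with $\Delta\sim\mathcal N(0,(r^2/k)I_k)$ on $w_0^\perp$. Then $z_i=x_i^\top w=z_i^0+\zeta_i$, where $z_i^0\sim\mathcal N(0,\rho^2)$ is independent of $\zeta_i=x_i^\top\Delta$.

We have $\mathbb Ee^{\zeta_i/(2r)}=(1-\frac1{4k})^{-k/2}\le2$. The density of $z_i^0$ is at most $(C/\rho)e^{-|z|/\rho}$, and $r\le\rho/16$. With $\pi_j=(r/\rho)e^{-|j|r/\rho}$, it follows that
$$\mathbb P(|\zeta_i|\ge tr)\le4e^{-t/2},\qquad \mathbb Ee^{-|z_i^0/r-j|/4}\le C\pi_j. \tag{12}$$

**Step 1: A more informative experiment.** Call the cell $[jr,(j+1)r]$ *steep* if its increment $\delta_j$ exceeds $\varsigma$. Write $\phi=\phi(0)+\sum_j\phi_j$. Here $\phi_j(z)$ is $\phi$ evaluated at $z$ clipped to cell $j$, shifted so that $\phi_j(0)=0$. Let $\phi_{\rm flat}$ be the sum of the $\phi_j$ over cells that are not steep.

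Give the estimator the covariates $X$ and the following:

1. the bits $\mathbf 1\{z_i\ge jr\}$ and $\mathbf 1\{z_i>(j+1)r\}$, for every $i$ and every steep $j$;
2. the values $y_i'=\phi_{\rm flat}(z_i)+\xi_i$;
3. the exact $z_i$ for $i\in S$, where $S$ indexes the samples that lie in a steep cell.

These determine the labels. Let $\mathcal O$ denote items 1 and 2, which determine $S$.

**Step 2: The information in $\mathcal O$.** A bit that differs from a known value with probability $q$ has entropy at most $2\sqrt q$. A bit with threshold $b$ differs from its value at $\zeta_i=0$ only if $|\zeta_i|\ge|z_i^0-b|$. By (12), each bit for cell $j$ has conditional entropy at most $C\pi_j$ given $z_i^0$. Similarly, $z_i$ lies in cell $j$ with probability at most $C\pi_j$.

For item 2, the Cauchy–Schwarz inequality gives
$$(\phi_{\rm flat}(z_i)-\phi_{\rm flat}(z_i^0))^2\le\Big(\frac{|\zeta_i|}r+2\Big)\sum_{j\text{ not steep}}\delta_j^2\,\mathbf 1\{|z_i^0-jr|\le|\zeta_i|+r\}.$$
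By (12), its expectation is at most $C\sum_{j\text{ not steep}}\pi_j\delta_j^2$. Comparing with the law at $\Delta=0$, the mutual information between $\Delta$ and $y'$ given $X$ is at most $n/(2\varsigma^2)$ times this. If $\varsigma=0$, then $y'=0$ and this term is absent.

So both $\mathbb E|S|$ and the mutual information between $\Delta$ and $(X,\mathcal O)$ are at most $Cn\bar I(r)$. For $c$ small, both are at most $k/32$.

**Step 3: A small-ball bound.** Let $\hat\Delta$ be any function of $X$, $\mathcal O$ and $(x_i^\top\Delta)_{i\in S}$. Consider the event
$$E=\{|S|\le k/2,\ \|\hat\Delta-\Delta\|\le c_1r\}.$$
Let $\mathbb P'$ be the product of the marginal laws of $\Delta$ and $(X,\mathcal O)$. Under $\mathbb P'$, condition on the arguments of $\hat\Delta$, with $|S|\le k/2$. Then $\Delta$ still has a $\mathcal N(0,(r^2/k)I)$ component of dimension $k'\ge k/2$. Multiplying its maximum density by the volume of a ball bounds the conditional probability of $E$ by $(ekc_1^2/k')^{k'/2}$. For a small universal $c_1$, this gives $\mathbb P'(E)\le e^{-8k}$.

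Data processing gives $\mathbb P(E)\ln(1/\mathbb P'(E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\ln2$, so $\mathbb P(E)\le1/4$. By Markov's inequality, each of the events $|S|>k/2$ and $\|\Delta\|>4r$ has probability at most $1/16$. Hence for some fixed $\Delta$ with $\|\Delta\|\le4r$, we have $\|\hat\Delta-\Delta\|>c_1r$ with probability at least $1/2$.

**Step 4: Returning to directions.** Let $u_0=w_0/\rho$. The map $u\mapsto\rho\,(u/(u^\top u_0)-u_0)$ sends $w/\|w\|$ to $\Delta$. It is $6\rho$-Lipschitz on unit vectors with $u^\top u_0\ge1/2$, and $w^\top u_0/\|w\|>0.97$ when $\|\Delta\|\le4r$. Let $\hat\Delta$ be the image of $\hat u$, or $0$ if $\hat u^\top u_0<1/2$. Then $\rho\big\|\hat u-w/\|w\|\big\|\le c_1r/6$ would imply $\|\hat\Delta-\Delta\|\le c_1r$, and Step 3 finishes the proof. ∎

### D.2 Proof of Theorem 7

Apply Theorem 9 with $\rho_*=R/2$, $r=\varepsilon/32$ and $\hat u=\hat w/\|\hat w\|$. By Lemma 3, this settles the rectifier case. For the sigmoid, it proves the claim whenever
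$$n\le cd\Big(1+\frac R{\ln(1+\varepsilon^2/\varsigma^2)}\Big).$$

Put $\Lambda=(\varepsilon/\varsigma)\min\{1,\sqrt d/R\}$. If $R/\sqrt d\le4\max\{1,\Lambda\}$, then $\ln(1+\varepsilon^2/\varsigma^2)\le C\ln(1+\Lambda^2)$ and we are done. It remains to treat
$$R>4\sqrt d\,\max\{1,\Lambda\},\qquad n\le\frac{c_2Rd}{\ln(1+\Lambda^2)},$$
for a small constant $c_2$. We show that a change in the norm can be hidden by a change in the other coordinates.

Put $\rho=R/2$, $k=d-1$ and $L=2\ln(1+\Lambda^2)$. Since $L\le2\Lambda$, we have $\varepsilon\sqrt d\,L/R\le1$. Write $x_i=(g_i,x_i')$. Consider the two priors
$$w=(\rho,\Delta)\quad\text{and}\quad w=(\rho+\varepsilon,\Delta),\qquad \Delta\sim\mathcal N\big(0,I_k/(100k)\big).$$

**Step 1: Matching the unsaturated samples.** Let $S=\{i:|\rho g_i|\le L\}$. Then $\mathbb E|S|\le Cc_2d$. So with probability at least $0.99$, $|S|\le Cc_2d\le k/2$.

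Let $v$ be the minimum-norm solution of $v^\top x_i'=-\varepsilon g_i$ for $i\in S$. Given the $g_i$, the standard Wishart identity shows that $\|v\|^2$ has the law of $\varepsilon^2\sum_{i\in S}g_i^2/\chi^2_{k-|S|+1}$. Hence, on an event $\mathcal G$ of probability at least $0.98$,
$$k\|v\|^2\le Cc_2\,\varepsilon^2dL^2/R^2\le Cc_2.$$
For small $c_2$, this also gives $\|v\|\le\min\{1,\varepsilon|g_i|\}$ for every $i\notin S$. Given all the $g_i$, the vector $v$ and the event $\mathcal G$ are independent of $(x_i')_{i\notin S}$.

**Step 2: Bounding the divergence.** Fix $X$ in $\mathcal G$. Under the second prior, use $\Delta-v$ as the latent variable. At equal latent values, the two pre-activations differ by $a_i=\varepsilon g_i+v^\top x_i'$, which vanishes on $S$. With $z_i=\rho g_i+\Delta^\top x_i'$, the chain rule bounds the Kullback–Leibler divergence between the two label laws by
$$50k\|v\|^2+\frac1{2\varsigma^2}\sum_{i\notin S}\mathbb E_\Delta\big(\sigma(z_i+a_i)-\sigma(z_i)\big)^2. \tag{13}$$

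Each difference has magnitude at most $|a_i|\exp(-\rho|g_i|+|\Delta^\top x_i'|+|a_i|)$. We have $\mathbb Ee^{4|\Delta^\top x_i'|}\le C$, and $a_i\sim\mathcal N(\varepsilon g_i,\|v\|^2)$ given $g_i$ and $v$. Average over $x_i'$ as well, and apply the Cauchy–Schwarz inequality. Since $\rho\ge2\varepsilon$, the $i$-th term is at most
$$C\varepsilon^2g_i^2e^{-2\rho|g_i|+2\varepsilon|g_i|}\le C\varepsilon^2g_i^2e^{-\rho|g_i|}.$$
Also $\mathbb E[Z^2e^{-\rho|Z|}\mathbf 1_{\rho|Z|>L}]\le C\rho^{-3}e^{-L/2}$. The expectation of (13) on $\mathcal G$ is therefore at most
$$Cc_2+\frac{Cn\varepsilon^2e^{-L/2}}{R^3\varsigma^2}=Cc_2+\frac{Cn}{Rd}\cdot\frac{\Lambda^2}{1+\Lambda^2}\le Cc_2,$$
where the last step uses $\Lambda^2/(1+\Lambda^2)\le\ln(1+\Lambda^2)$.

**Step 3: Conclusion.** By Pinsker's inequality, the two laws of the data are within total variation distance $0.02+C\sqrt{c_2}\le0.1$. Under one of the priors, any estimator therefore misses the first coordinate by at least $\varepsilon/2$ with probability at least $0.45$. Each prior gives mass at least $0.99$ to $\|\Delta\|\le1$, where $\|w\|\le R/2+2\le R$. So some model in the ball of radius $R$ has failure probability at least $1/3$. ∎
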